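# Margin, Optimality Gap and Generalization of SVMs with Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine (SVM) with an indefinite kernel has a margin in a pseudo-Euclidean space, but training does not maximize this margin and may stop at any of many stationary points. We determine what the margin of such a point says about its test error. The answer depends on how far the point is from global optimality. Consider a hard margin solution with margin $\gamma$, where $\gamma^2$ exceeds the minimal squared distance between the convex hulls of the classes by $\Delta$. We show that, for every bounded symmetric kernel, its error after $n$ examples is at most of order

$$\frac{(\gamma^2+\sqrt\Delta)\,\ln^2 n}{\gamma^4\,n}.$$

For $\Delta$ above a constant multiple of $\gamma^4$ and large $n$, strict local optima attain this order, including both logarithms. Three regimes result. The sample complexity scales as $\gamma^{-2}$ for global optima, as $\gamma^{-3}$ for local optima if the hulls have positive squared distance, and as $\gamma^{-4}$ in general.

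**Keywords:** support vector machine, indefinite kernel, margin bound, local optimum, copositive matrix

## 1 Introduction

Standard SVM solvers converge to stationary points even if the kernel is not conditionally positive definite (cpd) [14]. Haasdonk [9] explained these points geometrically: they are stationary for the squared distance between two convex hulls in a pseudo-Euclidean space. He defined a margin for them and suggested it as a basis for a learning theoretic analysis. He also showed that training is not margin maximization, and that there can be exponentially many local optima.

These observations leave an odd situation. Training *minimizes* the distance between the hulls, so among all hard margin solutions the global optimum has the *smallest* margin. A solver that gets stuck returns a classifier with no training errors and a larger margin. We ask whether this classifier deserves more trust or less, and by how much.

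For positive definite kernels the question does not arise. The error of the hard margin SVM has order $1/(\gamma^2n)$ by the leave-one-out argument of Vapnik and Chervonenkis [20], see also [18]. This order is optimal [10], and Hanneke and Kontorovich [11] recently obtained the sharp high probability form.

For indefinite kernels two kinds of bounds are available. The first uses a decomposition $k=k_+-k_-$ into positive definite kernels and the associated Hilbert norms [16, 21]. These norms are not controlled by the pseudo-Euclidean margin. The second treats the classifier as a weighted vote of similarity functions [1, 3, 19]. An SVM with margin $\gamma$ has a voting margin of order $\gamma^2$, so this approach gives the order $\ln^2n/(\gamma^4n)$. Some use of the way the classifier is obtained is unavoidable, since combinations of distance functions with arbitrary centers are in general not learnable at small margins [2].

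We show that the missing parameter is the optimality gap, and that the error depends on its square root. The resulting bound has the classical rate and the voting rate as its two extremes. It improves on the voting rate by a factor of order $\gamma$ whenever the hard margin dual has a finite maximum. To our knowledge neither the dependence on the gap nor the exponent $3$ has appeared before.

Section 2 fixes the notation. Section 3 shows that a new example rarely lowers the distance of the hulls by much, which settles the case of global optima. Section 4 contains the general bound and Section 5 the matching examples. Section 6 draws consequences for accepting a solution, and Section 7 concludes. All proofs are in the appendix.

## 2 Notation

A symmetric matrix $\mathbf A$ is *copositive* if $\boldsymbol\beta^T\mathbf A\boldsymbol\beta\ge0$ for all $\boldsymbol\beta\ge\mathbf 0$. Euclidean inner products and norms are written $\mathbf u\cdot\mathbf v$ and $|\mathbf u|$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|^2$ are reserved for their indefinite counterparts.

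### 2.1 SVM

Let $k$ be a measurable symmetric function on $\mathcal X\times\mathcal X$ and put $d^2(x,x'):=k(x,x)-2k(x,x')+k(x',x')$. Our only assumption is

$$|d^2(x,x')|\le1\quad\text{for all }x,x',$$

which every bounded kernel satisfies after rescaling. The sample $S=((x_i,y_i))_{i=1}^n$, $n\ge3$, is drawn independently from a distribution $P$ on $\mathcal X\times\{\pm1\}$. For $C\in(0,\infty]$ the training problem (SVM-DU) is

$$\max_{\boldsymbol\alpha}\ \sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jk(x_i,x_j)\quad\text{s.t.}\quad0\le\alpha_i\le C,\quad\sum_i\alpha_iy_i=0 .$$

By a *solution* we mean any nonzero stationary point together with its offset. Thus $\boldsymbol\alpha\neq\mathbf 0$ is feasible and $f(x)=\sum_i\alpha_iy_ik(x_i,x)+b$ satisfies

$$y_if(x_i)\ge1\ \text{ if }\alpha_i<C,\qquad y_if(x_i)\le1\ \text{ if }\alpha_i>0. \tag{1}$$

Saddle points are included. The error is $\operatorname{err}(f):=P\{(x,y):yf(x)\le0\}$. We write $n_b$ for the number of indices with $\alpha_i=C$, and speak of a *hard margin solution* if $n_b=0$. The *margin* $\gamma$ and the scale $\rho$ are defined by

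$$\gamma^2=2\rho=4\Big/\sum_i\alpha_i .$$

For a hard margin solution, (1) gives $\sum_i\alpha_i=\sum_{i,j}\alpha_i\alpha_jy_iy_jk(x_i,x_j)$, so $\gamma$ is the margin introduced in [9].

### 2.2 Convex Hulls and the Gap

For finite formal sums $\mathbf u=\sum_xu_x\Phi(x)$ and $\mathbf v=\sum_xv_x\Phi(x)$, each with coefficient sum zero, let

$$\langle\mathbf u,\mathbf v\rangle:=\sum_{x,x'}u_xv_{x'}k(x,x')=-\frac12\sum_{x,x'}u_xv_{x'}d^2(x,x'),\qquad\|\mathbf u\|^2:=\langle\mathbf u,\mathbf u\rangle .$$

This is the inner product obtained by embedding the points isometrically into a pseudo-Euclidean space, as in [9]. With $|\mathbf u|_1:=\sum_x|u_x|$ we have

$$|\langle\mathbf u,\mathbf v\rangle|\le\tfrac12|\mathbf u|_1|\mathbf v|_1. \tag{2}$$

For a sample containing both classes, define

$$W(S):=\operatorname{conv}\{\Phi(x_i):y_i=+1\}-\operatorname{conv}\{\Phi(x_i):y_i=-1\},\qquad h(S):=\min_{\mathbf v\in W(S)}\|\mathbf v\|^2 .$$

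The squared distance $h(S)$ of the hulls lies in $[-2,2]$ and cannot increase when points are added.

A solution determines the hull points $\mathbf z^\pm:=\rho\sum_{i:y_i=\pm1}\alpha_i\Phi(x_i)$ and the vector $\mathbf w:=\mathbf z^+-\mathbf z^-\in W(S)$. We extend functions on $\mathcal X$ affinely to convex combinations $\mathbf z,\mathbf z'$. Then

$$\langle\mathbf w,\mathbf z-\mathbf z'\rangle=\rho\,(f(\mathbf z)-f(\mathbf z')),\qquad yf(\mathbf z^y)\le1\quad(y=\pm1). \tag{3}$$

The *gap* of the solution is

$$\Delta:=\|\mathbf w\|^2-h(S)\in[0,4].$$

A hard margin solution has $yf(\mathbf z^y)=1$, and hence $\|\mathbf w\|^2=\gamma^2\le2$. Its dual objective value is $2/\gamma^2$. Optimizing along rays shows that (SVM-DU) with $C=\infty$ is bounded exactly if $h(S)>0$, and that its maximum is then $2/h(S)$. In that case $\Delta/\gamma^2$ is the relative error in the objective, and the global optima are the solutions with $\Delta=0$.

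## 3 Stability of the Distance of Convex Hulls

We begin with a statement that does not involve a classifier. One additional point can move the closest pair of hull points to an entirely different place, because the problem is not convex. The minimal value is nevertheless stable. Let

$$p_\theta(S):=P\{(x,y):h(S\cup\{(x,y)\})\le h(S)-\theta^2\},$$

and set $p_\theta(S):=0$ if $S$ contains only one class.

**Proposition 1 (Stability of the Hull Distance).** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\theta\in(0,1]$,*

$$p_\theta(S)\le\frac{6\ln(2/\delta)}{\theta\,n}.$$

As in [11], we express moments of a probability as a count of subsets deleted from an enlarged sample. The count in [11] relies on variances in a Hilbert space. We use instead a random deletion process driven by global minimizers. Its single step is a version of the comparison of optimal values behind the leave-one-out bound [18, 20].

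A misclassified point allows $\|\mathbf w\|^2$ to be lowered by $\gamma^4/8$. If the gap is at most half of this, the point also lowers $h(S)$, and Proposition 1 applies.

**Proposition 2 (Global and Nearly Global Optima).** *With probability at least $1-\delta$, every hard margin solution with $\Delta\le\gamma^4/16$ satisfies*

$$\operatorname{err}(f)\le\frac{24\ln(2/\delta)}{\gamma^2n}.$$

So at fixed confidence the global optimum has the classical rate without any definiteness. The dependence on $\delta$ is weaker than the additive one known for positive definite kernels [11].

## 4 Generalization of Stationary Points

For a larger gap, a misclassified point need not affect $h(S)$ at all. We then use the gap in another way: it limits how non-Euclidean the support vectors can be.

If a copositive form vanishes at a strictly positive vector, it is positive semidefinite [5]. We need a version of this fact for approximate zeros, with constants independent of the dimension. It must also cover additional rows, which will represent test points.

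**Lemma 3 (Factorization near an Approximate Zero).** *Let $J$ be finite, let $\mathbf A\in[-1,1]^{J\times J}$ be copositive, and let $\mathbf a$ be a probability vector with positive entries. Let $t>0$ satisfy*

$$\mathbf a^T\mathbf A\mathbf a\le t^2\qquad\text{and}\qquad(\mathbf A\mathbf a)_j\le t\quad\text{for all }j .$$

*Call $\mathbf q\in[-1,1]^J$ admissible if $\begin{pmatrix}1&\mathbf q^T\\ \mathbf q&\mathbf A\end{pmatrix}$ is copositive. Then there are vectors $\boldsymbol\zeta_j$ in a Euclidean unit ball such that every admissible $\mathbf q$ can be written as $q_j=\boldsymbol\zeta_j\cdot\mathbf u+r_j$ with*

$$|\mathbf u|^2+\frac1t\sum_ja_jr_j^2\le150\left(1+\frac{\max(\mathbf a^T\mathbf q,0)}{t}\right)^2 .$$

In our application $t=\rho+\sqrt\Delta$. The inner products of a point near the decision boundary with the support vectors are therefore Euclidean up to a remainder of *variance* $O(t)$. A small variance is known to help in voting bounds [13], but the Euclidean part can have variance of order one. We handle it by discrepancy halving, as used for kernel coresets [7, 17], with the augmented vectors of [12].

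**Lemma 4 (Thinning).** *Let $\boldsymbol\zeta_j$, $j\in J$, lie in a Euclidean unit ball, let $\mathbf a$ be a probability vector, and let $s\ge1$ be an integer. There is a random list $j_1,\dots,j_s$ such that, whenever $q_j=\boldsymbol\zeta_j\cdot\mathbf u+r_j$,*

$$\mathbb E\Big(\frac1s\sum_{l=1}^sq_{j_l}-\mathbf a^T\mathbf q\Big)^2\le750\Big(\frac{|\mathbf u|^2}{s^2}+\frac1s\sum_ja_jr_j^2\Big).$$

Together the lemmas show that about $t/\rho^2$ support vectors reproduce the decision on a given point with good probability. Independent sampling would in general need $1/\rho^2$. This leads to the main result.

**Proposition 5 (Margin and Gap Bound).** *There is an absolute constant $c$ such that, with probability at least $1-\delta$, the following holds simultaneously for all $C\in(0,\infty]$. Every solution with $\|\mathbf w\|^2\ge0$ and $\gamma^2\le2$ satisfies*

$$\operatorname{err}(f)\le\frac{4n_b}{n}+c\,\frac{(\gamma^2+\sqrt\Delta)\ln^2n}{\gamma^4n}+\frac{20\ln(4/\delta)}{\gamma^2n}.$$

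Both conditions hold automatically for hard margin solutions. For soft margin solutions, the first is the weak form of the sign criterion proposed in [9]. The quantities $n_b$, $\gamma$ and $\Delta$ depend only on the training sample and the solution. The signature and the spectrum of the kernel do not appear.

## 5 Sharpness for Local Optima

The term $\sqrt\Delta$ is not caused by saddle points, label noise or negative squared distances. In the next statement repeated training points are merged, which for $C=\infty$ does not change the problem.

**Proposition 6 (Local Optima with Large Error).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\gamma>0$, $2^{16}\gamma^4\le\Delta_0\le1$ and $n\ge5$, and suppose that*

$$N:=\frac{\gamma^4n}{\sqrt{\Delta_0}\,\ln^2n}\ge c_0 .$$

*Then there are a finite set $\mathcal X$, a kernel for which $d$ is a metric of diameter at most $1$, and a distribution with deterministic labels such that the following holds with probability at least $1-4/n$. Problem (SVM-DU) with $C=\infty$ has a strict local optimum with margin $\gamma$, gap at most $\Delta_0$, and*

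$$\operatorname{err}(f)\ge c_1\frac{\sqrt{\Delta_0}\,\ln^2N}{\gamma^4n}.$$

As in lower bounds for voting classifiers [8], we use random signs to place errors on rare points that the sample has missed. The additional task is to make the classifier a strict local optimum with a small gap. We arrange the points in about $1/\sqrt{\Delta_0}$ blocks. A rare point can have large positive inner products with the support vectors of its own block, while its negative inner products have size only $O(\sqrt{\Delta_0})$. The variance of these values is of order $\sqrt{\Delta_0}$, but they lower the hull distance by only $O(\Delta_0)$.

If $\gamma$ is small and $n\ge\gamma^{-5}$, then $N\ge c_0$ and $\ln N\ge\frac1{10}\ln n$. Propositions 5 and 6 then agree up to a constant factor at fixed confidence. In this range, the worst case errors of hard margin solutions with margin at least $\gamma$ are as follows.

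| Solutions considered | Order of the worst case error |
|---|---|
| global optima | $1/(\gamma^2n)$ |
| all solutions, on samples with $h(S)>0$ | $\ln^2n/(\gamma^3n)$ |
| all solutions | $\ln^2n/(\gamma^4n)$ |

The lower bound in the first row is classical [10]. For the second row, $h(S)>0$ means that the gap is less than the squared margin, and Proposition 6 is used with $\Delta_0=\gamma^2/2$. For the third row it is used with $\Delta_0=1$. The last two rows are unchanged if only strict local optima are considered.

## 6 Criteria for Accepting a Solution

The following remarks concern hard margin solutions and worst case guarantees. In the first two we assume $h(S)>0$.

**Accuracy of the optimization:** A relative error of $\gamma^2/16$ in the dual objective preserves the classical rate. No fixed relative error $\epsilon\le1/2$ does. Indeed, take $\Delta_0=\epsilon\gamma^2$ in Proposition 6, with small $\gamma$ and $n\ge\gamma^{-5}$. On the same sample the global optimum has error $O(1/(\gamma^2n))$, while a local optimum with relative error at most $\epsilon$ exceeds this order by a factor of order $\sqrt\epsilon\,\ln^2n/\gamma$.

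**Choice between several solutions:** Fix a sample with small $h=h(S)$. The coefficient $(\gamma^2+\sqrt{\gamma^2-h})/\gamma^4$ is not monotone in the margin. It equals $1/h$ at the global optimum and rises to order $h^{-3/2}$ at $\gamma^2=2h$. It returns to order $1/h$ only when $\gamma^2$ reaches order $h^{2/3}$. A moderately larger margin therefore comes with a weaker guarantee.

**Bounds on the gap:** Computing $h(S)$ is NP-hard in general, as it includes quadratic minimization over a simplex [15]. However, any lower bound on $h(S)$ can be used in Proposition 5. For example, $h(S)\ge0$ if the kernel matrix arises from a cpd matrix by raising entries within classes and lowering entries between classes. The exponent $3$ then holds for every solution.

## 7 Conclusion

The pseudo-Euclidean margin controls the error of an SVM with any bounded symmetric kernel, and the optimality gap determines the rate. The dependence on the gap is a square root, and this is sharp.

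Our lower bound shows that poor local optima exist. It does not show that a particular solver reaches them. For soft margin solutions we measure the gap against the full convex hulls, and we claim sharpness only for $n_b=0$. The corresponding law for the gap of the reduced hulls remains open, as does the optimal dependence on the confidence.

## A Proofs

**Proof of Proposition 1 (Stability of the Hull Distance).** Fix a finite set $\Theta\subset(0,1]$. Let $\theta(S)$ be the smallest maximizer of $\theta p_\theta(S)$ over $\Theta$, and let $Z$ be the maximum. Neither depends on the order of the sample.

Fix $m\ge1$ and $n+m$ labeled points, and identify subsamples with their index sets. Call a set $V$ of $n$ indices *critical* if it contains both classes and

$$h(V\cup\{i\})\le h(V)-\theta(V)^2\quad\text{for all }i\notin V.$$

We claim that

$$\sum_{V\text{ critical}}(\theta(V)/3)^m\le1. \tag{4}$$

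For every index set $U$ containing both classes, fix a minimizer $\mathbf v_U=\sum_{i\in U}\bar\alpha_iy_i\Phi(x_i)$ for $h(U)$, with nonnegative weights summing to one in each class. Start with all indices and repeat the following step $m$ times: from the current set $U$, delete index $i$ with probability $\bar\alpha_i/2$. Abort if a class disappears.

Let $V$ be critical, put $\theta=\theta(V)$, and suppose that the current set $U$ strictly contains $V$. Then $h(U)\le h(V)-\theta^2$. Let $\tau$ be the total weight of $U\setminus V$. We show that $\tau\ge\theta/\sqrt2$, which is clear if $\tau\ge1$.

If $\tau<1$, remove this weight and renormalize in each class. This gives $\mathbf v'\in W(V)$ with $|\mathbf v'-\mathbf v_U|_1\le2\tau$. The vector $\mathbf v'$ uses only indices of positive weight in $\mathbf v_U$. Hence $\mathbf v_U+\lambda(\mathbf v'-\mathbf v_U)\in W(U)$ for small $\lambda$ of either sign, and so $\langle\mathbf v_U,\mathbf v'-\mathbf v_U\rangle=0$. By (2),

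$$\theta^2\le\|\mathbf v'\|^2-\|\mathbf v_U\|^2=\|\mathbf v'-\mathbf v_U\|^2\le2\tau^2 .$$

The next deletion therefore avoids $V$ with probability $\tau/2\ge\theta/3$, and the process ends in $V$ with probability at least $(\theta/3)^m$. These events are disjoint for different $V$, which proves (4).

Now draw the $n+m$ points independently from $P$. Given the points in $V$, this set is critical with probability $p_{\theta(V)}(V)^m$. Taking expectations in (4) yields $\binom{n+m}{m}\mathbb EZ^m\le3^m$. Thus $\mathbb EZ^m\le m!\,(3/n)^m$ and

$$\mathbb Ee^{nZ/6}\le\sum_{m\ge0}2^{-m}=2 .$$

Markov's inequality gives the assertion for all $\theta\in\Theta$. Let $\Theta$ increase to the rationals in $(0,1]$. The remaining values follow by approximation from below, since $p_\theta$ is nonincreasing in $\theta$. □

**Proof of Proposition 2 (Global and Nearly Global Optima).** Let $yf(x)\le0$ and put $\mathbf e:=y(\Phi(x)-\mathbf z^y)$. Then $\mathbf w+\lambda\mathbf e\in W(S\cup\{(x,y)\})$ for $\lambda\in[0,1]$. By (2) and (3), $\|\mathbf e\|^2\le2$ and $\langle\mathbf w,\mathbf e\rangle=\rho(yf(x)-1)\le-\rho$. Taking $\lambda=\rho/2\le1/2$ and using $\Delta\le\rho^2/4$, we get

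$$h(S\cup\{(x,y)\})\le\|\mathbf w\|^2-\rho^2/2\le h(S)-\rho^2/4 .$$

Hence $\operatorname{err}(f)\le p_{\rho/2}(S)$. Apply Proposition 1 with $\theta=\rho/2=\gamma^2/4$. □

**Proof of Lemma 3 (Factorization near an Approximate Zero).** Give $\mathbb R^J$ the Euclidean inner product $(\mathbf g,\mathbf g'):=\sum_ja_jg_jg_j'$. Let $\mathbf A_j$ be the $j$-th column of $\mathbf A$. The operator $T$ defined by $(T\mathbf g)_j:=(\mathbf A_j,\mathbf g)$ is self-adjoint. Let $\Pi$ be the orthogonal projection onto the span of its eigenvectors with positive eigenvalue, and put $T_+:=T\Pi$. For $\tau\ge100t$ define

$$R:=(T_++\tau I)^{-1},\qquad N(\mathbf q):=(\mathbf q,R\mathbf q)^{1/2},\qquad H(\tau):=\max_jN(\mathbf A_j).$$

For any $\mathbf q$, the vector $\mathbf g:=R\mathbf q$ satisfies $\mathbf q=T\Pi\mathbf g+\tau\mathbf g$. Since $\Pi$ and $R$ commute, this reads

$$q_j=(\Pi R^{1/2}\mathbf A_j,\;R^{1/2}\mathbf q)+\tau g_j. \tag{5}$$

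We first derive estimates under the hypothesis $H(\tau)\le2$, and then show that the hypothesis always holds.

Suppose that $\sigma>0$, that $q_j\le\sigma$ for all $j$, and that $\begin{pmatrix}\sigma^2&\mathbf q^T\\ \mathbf q&\mathbf A\end{pmatrix}$ is copositive. Write $N=N(\mathbf q)$. By (5), $g_j\le K:=(\sigma+2N)/\tau$ for all $j$. We may therefore evaluate the copositive form at the vector with first entry $1$ and further entries $a_j(K-g_j)$:

$$0\le\sigma^2+2(\mathbf q,K\mathbf 1-\mathbf g)+(K\mathbf 1-\mathbf g,\,T(K\mathbf 1-\mathbf g)).$$

We have $(\mathbf q,\mathbf g)=N^2$, $(\mathbf g,T\mathbf g)\le(\mathbf g,(T_++\tau I)\mathbf g)=N^2$ and $(\mathbf 1,T\mathbf 1)\le t^2$. It follows that

$$N^2\le\sigma^2+2K(\mathbf q,\mathbf 1)+K^2t^2-2K(\mathbf g,T\mathbf 1). \tag{6}$$

First apply (6) to $\mathbf q=T\mathbf 1=\mathbf A\mathbf a$ with $\sigma=t$. The bordered matrix is copositive because its value at $(\lambda,\boldsymbol\beta)$ is at least $(\lambda\mathbf a+\boldsymbol\beta)^T\mathbf A(\lambda\mathbf a+\boldsymbol\beta)$. Here $(\mathbf g,T\mathbf 1)=N^2\ge0$, so $N\le t(1+K)\le t+(t+2N)/100$. Thus $N(T\mathbf 1)\le2t$.

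Next let $\mathbf q$ be admissible, take $\sigma=1$, and put $\mu:=\max(\mathbf a^T\mathbf q,0)/t$. The Cauchy–Schwarz inequality gives $|(\mathbf g,T\mathbf 1)|\le N\cdot N(T\mathbf 1)\le2tN$. If $N\ge1$, then $Kt\le0.03N$, and (6) yields

$$N^2\le N+0.06\,\mu N+(0.0009+0.12)N^2 .$$

Whether or not $N\ge1$, we obtain

$$N(\mathbf q)\le1.2+0.1\,\mu. \tag{7}$$

Every column $\mathbf A_j$ is admissible, since $A_{jj}\le1$, and has $\mu\le1$. So $H(\tau)\le2$ implies $H(\tau)\le1.3$. The function $H$ is continuous on $[100t,\infty)$ and tends to zero at infinity. By the intermediate value theorem, $H\le1.3$ on the whole interval.

Finally take $\tau=100t$ and put $\boldsymbol\zeta_j:=\frac12\Pi R^{1/2}\mathbf A_j$, $\mathbf u:=2R^{1/2}\mathbf q$ and $\mathbf r:=\tau R\mathbf q$. The $\boldsymbol\zeta_j$ lie in the unit ball, and (5) is the required decomposition. Moreover $(\mathbf u,\mathbf u)=4N^2$ and $(\mathbf r,\mathbf r)\le\tau N^2=100tN^2$. By (7), $104N^2\le150(1+\mu)^2$. □

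**Proof of Lemma 4 (Thinning).** We use the following theorem of Bansal, Dadush, Garg and Lovett [4]. For vectors $\mathbf b_1,\dots,\mathbf b_m$ in a Euclidean unit ball there are random signs $\varepsilon_i$ such that $\mathbf Y=\sum_i\varepsilon_i\mathbf b_i$ satisfies $\mathbb E\exp(\mathbf Y\cdot\boldsymbol\xi)\le\exp(20|\boldsymbol\xi|^2)$ for all $\boldsymbol\xi$. In particular $\mathbb E(\mathbf Y\cdot\boldsymbol\xi)^2\le40|\boldsymbol\xi|^2$. After multiplying all signs by one independent uniform sign, we also have $\mathbb E\varepsilon_i=0$.

Put $\nu:=\sum_ja_jr_j^2$. Start with $2^\ell s\ge s^2$ independent draws from $\mathbf a$, for a suitable integer $\ell$. The average of $\mathbf q$ over this list has mean $\mathbf a^T\mathbf q$ and variance at most $2(|\mathbf u|^2+\nu)/s^2$.

We halve the list $\ell$ times. Given a list of length $2m$, split it into consecutive pairs $(j_i,j_i')$. Apply the theorem to $\mathbf b_i:=\frac13(\mathbf e_i,\boldsymbol\zeta_{j_i}-\boldsymbol\zeta_{j_i'})$, where $\mathbf e_i$ is the $i$-th unit vector of $\mathbb R^m$. Keep $j_i$ if $\varepsilon_i=1$, and $j_i'$ otherwise. This procedure does not depend on $\mathbf q$, and every entry of every list has marginal distribution $\mathbf a$.

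In one halving step the average of $\mathbf q$ changes by

$$\frac1{2m}\sum_i\varepsilon_i(q_{j_i}-q_{j_i'})=\frac3{2m}\,\mathbf Y\cdot\boldsymbol\xi,\qquad\boldsymbol\xi:=\big((r_{j_i}-r_{j_i'})_{i\le m},\,\mathbf u\big).$$

This change has conditional mean zero. As $\mathbb E|\boldsymbol\xi|^2\le4m\nu+|\mathbf u|^2$, its second moment is at most $360\nu/m+90|\mathbf u|^2/m^2$. The changes are martingale differences, so their second moments add. Summing over $m=s,2s,4s,\dots$ gives at most $720\nu/s+120|\mathbf u|^2/s^2$. Adding the initial variance proves the lemma. □

**Proof of Proposition 5 (Margin and Gap Bound).** We cover almost all errors of a solution by a set that has a short description and contains at most $n_b$ training examples.

*Sets with short descriptions.* A *test of size $s$* consists of $s$ pairs of sample indices $(i_l,i_l')$ and two thresholds $\vartheta_{\pm1}\in\frac1n\mathbb Z\cap[-3,3]$. It *rejects* $(x,y)$ if $y\psi(x)\le\vartheta_y$, where

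$$\psi(x):=\frac1{2s}\sum_{l=1}^s\big(d^2(x,x_{i_l'})-d^2(x,x_{i_l})\big)\in[-1,1].$$

Let $L:=\lceil10\ln n\rceil$. A sequence of $L$ tests of size $s$ describes the set $G$ of pairs rejected by more than half of them. There are at most $n^{2sL}(6n+1)^{2L}\le n^{8sL}$ such descriptions.

Suppose that $4sL\le n$. Fix a description and condition on the examples it uses. At least $n/2$ examples remain, and they are independent of $G$. If $X_G$ is the number of training examples in $G$, the conditional expectation of $e^{-X_G}$ is at most $(1-P(G)/2)^{n/2}\le e^{-nP(G)/4}$. Apply Markov's inequality and a union bound, using $\sum_{s\ge1}n^{-sL}\le\frac12$. With probability at least $1-\delta/2$, all descriptions with $4sL\le n$ satisfy

$$P(G)\le\frac4n\big(X_G+9sL\ln n+\ln(1/\delta)\big). \tag{8}$$

Fix a sample for which (8) holds and for which Proposition 1 holds with $\delta/2$. The rest of the proof applies to any solution on this sample with $\|\mathbf w\|^2\ge0$ and $\rho\le1$.

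*The copositive matrix.* Put $t:=\rho+\sqrt\Delta$ and $\ell:=h(S)-\rho^2\in[-3,2]$. Then

$$\|\mathbf w\|^2-\ell=\Delta+\rho^2\le t^2,\qquad-\ell\le\Delta+\rho^2\le2t. \tag{9}$$

Call $(x,y)$ *regular* if $h(S\cup\{(x,y)\})\ge\ell$. All training examples are regular, and the pairs that are not regular have probability at most $p_\rho(S)$.

Let $J$ be the set of pairs $j=(i,i')$ with $y_i=+1$, $y_{i'}=-1$ and $\alpha_i\alpha_{i'}>0$. Put $a_j:=\rho^2\alpha_i\alpha_{i'}$ and $\mathbf v_j:=\Phi(x_i)-\Phi(x_{i'})$. Then $\mathbf a$ is a probability vector and $\mathbf w=\sum_ja_j\mathbf v_j$. For a regular pair $(x,y)$ let $\mathbf v:=y(\Phi(x)-\mathbf z^{-y})$, and define

$$A_{jj'}:=\tfrac15\big(\langle\mathbf v_j,\mathbf v_{j'}\rangle-\ell\big),\qquad q_j:=\tfrac15\big(\langle\mathbf v,\mathbf v_j\rangle-\ell\big).$$

By (2) these numbers lie in $[-1,1]$, as does $(\|\mathbf v\|^2-\ell)/5$. Every convex combination of $\mathbf v$ and the $\mathbf v_j$ belongs to $W(S\cup\{(x,y)\})$, and so has squared norm at least $\ell$. Hence $\mathbf A$ is copositive and $\mathbf q$ is admissible.

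By (9), $\mathbf a^T\mathbf A\mathbf a\le t^2$. By (1) and (3), $\langle\mathbf v_j,\mathbf w\rangle\le2\rho$, so $(\mathbf A\mathbf a)_j\le(2\rho+2t)/5\le t$. Thus Lemma 3 applies.

Put $o_y:=-yf(\mathbf z^{-y})$. By (3), $o_{\pm1}\le1$ and $o_{+1}+o_{-1}=\|\mathbf w\|^2/\rho\ge0$. Therefore

$$\langle\mathbf v,\mathbf w\rangle=\rho\,(yf(x)+o_y),\qquad|o_y|\le1. \tag{10}$$

With (9) this gives $\mathbf a^T\mathbf q\le t(|f(x)|+3)/5$. The right hand side in Lemma 3 is thus at most $600(1+|f(x)|)^2$.

*One random test.* Let $c':=25\cdot750\cdot600$ and $s:=\lceil640\,c'\,t/\rho^2\rceil$. Note that $s\ge2/\rho\ge1/t$. If $4sL>n$, the asserted bound exceeds $1$ for sufficiently large $c$. So assume $4sL\le n$.

Take the list from Lemma 4, which does not depend on $(x,y)$, and put $\hat{\mathbf w}:=\frac1s\sum_l\mathbf v_{j_l}$. For every regular pair the two lemmas give

$$\mathbb E\langle\mathbf v,\hat{\mathbf w}-\mathbf w\rangle^2\le c'\,\frac ts\,(1+|f(x)|)^2 .$$

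Consequently, for each regular pair, with probability at least $9/10$,

$$|\langle\mathbf v,\hat{\mathbf w}-\mathbf w\rangle|\le\frac\rho8\,(1+|f(x)|). \tag{11}$$

Let $\psi$ be the function belonging to the pairs $j_1,\dots,j_s$. Then $\langle\mathbf v,\hat{\mathbf w}\rangle=y\psi(x)-y\psi(\mathbf z^{-y})$. By (10),

$$y\psi(x)=\beta_y+\rho\,yf(x)+\langle\mathbf v,\hat{\mathbf w}-\mathbf w\rangle,\qquad\beta_y:=y\psi(\mathbf z^{-y})+\rho\,o_y\in[-2,2].$$

Since $\rho\ge2/n$, we can choose thresholds $\vartheta_y\in[\beta_y+\rho/8,\ \beta_y+3\rho/4)$ in the prescribed grid. Whenever (11) holds, the resulting test rejects $(x,y)$ if $yf(x)\le0$, and does not reject it if $yf(x)\ge1$.

*Majority vote.* Draw $L$ such tests independently and let $G$ be the set they describe. By Hoeffding's inequality, for each regular pair the probability that (11) fails for at least half of the tests is at most $e^{-0.32L}\le n^{-3}$. Hence

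$$\#\{i:y_if(x_i)\ge1,\ (x_i,y_i)\in G\}+n\,P\{(x,y)\notin G:(x,y)\text{ regular},\ yf(x)\le0\}$$

has expectation at most $2n^{-2}$. Fix an outcome for which it is less than $1$. By (1) we then have $X_G\le n_b$, and $\operatorname{err}(f)\le P(G)+1/n+p_\rho(S)$. From (8) and Proposition 1,

$$\operatorname{err}(f)\le\frac{4n_b+36sL\ln n+1}{n}+\frac{4\ln(1/\delta)}{n}+\frac{6\ln(4/\delta)}{\rho n}.$$

Inserting $s$, $L$ and $\rho=\gamma^2/2\le1$ completes the proof. □

**Proof of Proposition 6 (Local Optima with Large Error).** Put $s:=\sqrt{\Delta_0}/\gamma^4=n/(N\ln^2n)$ and

$$r:=\lceil\Delta_0^{-1/2}\rceil,\qquad m:=\lfloor(128\,r\gamma^2)^{-2}\rfloor,\qquad\kappa:=\frac1{2\sqrt m},$$

$$D:=\lfloor\tfrac12\ln N\rfloor,\qquad K:=\lceil256\,m\ln n\rceil,\qquad M:=\lceil2e^D\ln n\rceil .$$

As $r\le2\Delta_0^{-1/2}$, the assumptions give

$$m\ge1,\qquad2^{-16}s\le rm\le s,\qquad\kappa\ge64\,r\gamma^2. \tag{12}$$

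*Points and distribution.* The negative class is a single point $x_0$. The positive class consists of $r$ blocks, each containing points of two kinds.

- The *probes* of a block form $D$ cells. Each cell consists of $m$ bins of $M$ probes.
- The *landmarks* of a block form $K$ groups. For every type $\boldsymbol\varepsilon\in\{\pm1\}^D$, each group contains two landmarks of that type, called twins.

Each landmark has probability $2\ln n/n$, and each probe has probability $D/(2n)$. There are $2^{D+1}rK\le514\,n/(\sqrt N\ln n)$ landmarks and $rmDM\le3Dn/(\sqrt N\ln n)$ probes. For large $c_0$ we have $D\ge1$, and each kind has at most $n$ members and total probability at most $1/4$. The remaining probability is given to $x_0$.

*The kernel.* For every probe $x$ and every group $i$ of its block, choose an independent uniform sign $\sigma_{x,i}$. Let $x$ be a probe in cell $e\in\{1,\dots,D\}$ of its block, and let $\lambda$ be a landmark of type $\boldsymbol\varepsilon$ in group $i$. Put $V(x,\lambda):=1+\varepsilon_e\sigma_{x,i}$ if they lie in the same block, and $V(x,\lambda):=0$ otherwise. Define a symmetric function $k_0$ on the positive class by the following table.

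| Pair of points | Value of $k_0$ |
|---|---|
| a point with itself | $1/4$ |
| two different probes | $1/8$ |
| twins | $\gamma^4-1/4$ |
| landmarks of different types in one group | $\gamma^4$ |
| landmarks in different groups | $0$ |
| a probe $x$ and a landmark $\lambda$ | $\frac1{16}\big(V(x,\lambda)-\frac{1-\kappa/2}{r}\big)$ |

Let $\eta:=\gamma^4/(2rK)$. Set $k:=k_0+\gamma^2-\eta$ on the positive class and $k(x_0,\cdot):=0$. The off-diagonal values of $k_0$ lie in $[-1/4,1/8]$. Hence $d^2\in[1/4,1]$ for all pairs of different points, including pairs containing $x_0$. All nonzero distances lie in $[1/2,1]$, so $d$ is a metric.

*The hull distance.* Consider a probability vector on the positive class with total weight $\beta$ on the probes, and evaluate the quadratic form of $k_0$ on it. The landmark part is nonnegative, because twins with weights $a,a'$ contribute at least $(a-a')^2/4$ and all other entries are nonnegative. The probe part is at least $\beta^2/8$. The mixed part is at least $-\beta/(8r)$. The form is therefore at least $-1/(32r^2)$, and every sample containing both classes satisfies

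$$h(S)\ge\gamma^2-\eta-\frac1{32r^2}\ge\gamma^2-\Delta_0. \tag{13}$$

*The sample.* Draw $S$ independently of the signs. With probability at least $1-2/n$ it contains $x_0$ and every landmark. A given probe is missed with probability $(1-D/(2n))^n\ge e^{-D}$. Multinomial counts are negatively associated [6], so the probability that several given points all occur is at most the product of their individual probabilities. A given bin is therefore completely observed with probability at most $(1-e^{-D})^M\le n^{-2}$.

Outside a further event of probability at most $1/n$, we can thus select one unobserved probe in every bin, by a rule depending only on $S$. Call these probes *targets*.

In each group $i$ select the type $\boldsymbol\varepsilon^{(i)}$ given by

$$\varepsilon^{(i)}_e:=-\operatorname{sign}\sum_x\sigma_{x,i},$$

where the sum runs over the $m$ targets in cell $e$ of the same block, and $\operatorname{sign}0:=1$. For a probe $x$ in cell $e$ let $\bar\sigma(x):=\frac1K\sum_i\varepsilon_e^{(i)}\sigma_{x,i}$, the sum running over the groups of its block. Given $S$, this is an average of $K$ independent signs.

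If $x$ is not a target, the mean of $\bar\sigma(x)$ is zero. If $x$ is a target, symmetry shows that the mean is $-\mathbb E|\Sigma|/m$, where $\Sigma$ is a sum of $m$ independent uniform signs. From $\mathbb E\Sigma^2=m$, $\mathbb E\Sigma^4\le3m^2$ and Hölder's inequality we get $\mathbb E|\Sigma|\ge\sqrt{m/3}\ge m\kappa$.

By Hoeffding's inequality, a deviation of $\kappa/4$ in a given direction has probability at most $e^{-K\kappa^2/32}\le n^{-2}$. So outside a last event of probability at most $1/n$,

$$\bar\sigma(x)\le-\tfrac34\kappa\ \text{ for all targets},\qquad\bar\sigma(x)\ge-\tfrac14\kappa\ \text{ for all other probes}. \tag{14}$$

The total failure probability over the signs and the sample is at most $4/n$. We fix signs for which the failure probability over the sample is at most $4/n$. This fixes the kernel.

*The local optimum.* Let $\mathbf a$ be uniform on the $2rK$ landmarks of the selected types, and put $F(x):=\sum_\lambda a_\lambda k(\lambda,x)$. The table gives

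$$F(x)=\begin{cases}\gamma^2&\text{for selected landmarks},\\ \gamma^2+\eta&\text{for other landmarks},\\ \gamma^2-\eta+\dfrac{\bar\sigma(x)+\kappa/2}{16r}&\text{for probes}.\end{cases}$$

By (12) and (14), $F<0$ on the targets and $F\ge2\gamma^2-\eta>\gamma^2$ on all other probes.

Eliminate the coefficient of $x_0$ using the equality constraint. Then (SVM-DU) becomes the maximization of

$$2\sum_x\alpha_x-\frac12\sum_{x,x'}\alpha_x\alpha_{x'}k(x,x')$$

over nonnegative coefficients of the observed positive points. At $\boldsymbol\alpha=2\mathbf a/\gamma^2$ the partial derivatives are $2-2F(x)/\gamma^2$. They vanish on the support of $\mathbf a$. They are strictly negative at all other observed points, because no target is observed.

On the support, the matrix of $k_0$ consists of $2\times2$ diagonal blocks with eigenvalues $\gamma^4$ and $1/2-\gamma^4$. As $\gamma^2-\eta>0$, the matrix of $k$ is positive definite there. By the second order sufficient condition, $\boldsymbol\alpha$ is a strict local optimum.

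Including the coefficient of $x_0$, the coefficients sum to $4/\gamma^2$, so the margin is $\gamma$. By (13) the gap is at most $\Delta_0$. The offset is $-1$, so $f=2F/\gamma^2-1$ misclassifies all $rmD$ targets. By (12),

$$\operatorname{err}(f)\ge rmD\cdot\frac D{2n}\ge2^{-17}\,\frac{sD^2}{n}\ge c_1\frac{\sqrt{\Delta_0}\,\ln^2N}{\gamma^4n}.\qquad\square$$

## References

[1] S. Andonova Jaeger. Generalization bounds and complexities based on sparsity and clustering for convex combinations of functions from random classes. *J. Mach. Learn. Res.*, 6:307–340, 2005.

[2] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[3] M.-F. Balcan, A. Blum, and N. Srebro. Improved guarantees for learning via similarity functions. In *Proc. COLT*, 2008.

[4] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. In *Proc. STOC*, 2018.

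[5] P. H. Diananda. On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.*, 58:17–25, 1962.

[6] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13(2):99–124, 1998.

[7] R. Dwivedi and L. Mackey. Kernel thinning. *J. Mach. Learn. Res.*, 25, 2024.

[8] A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. In *Proc. NeurIPS*, 2019.

[9] B. Haasdonk. Feature space interpretation of SVMs with non positive definite kernels. Internal Report 1/03, Albert-Ludwigs-Universität Freiburg, 2003.

[10] S. Hanneke and A. Kontorovich. Optimality of SVM: novel proofs and tighter bounds. *Theoret. Comput. Sci.*, 796:99–113, 2019.

[11] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

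[12] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 119, 2024.

[13] V. Koltchinskii and D. Panchenko. Complexities of convex combinations and bounding the generalization error in classification. *Ann. Statist.*, 33(4):1455–1496, 2005.

[14] H.-T. Lin and C.-J. Lin. A study on sigmoid kernels for SVM and the training of non-PSD kernels by SMO-type methods. Technical report, National Taiwan University, 2003.

[15] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17:533–540, 1965.

[16] C. S. Ong, X. Mary, S. Canu, and A. J. Smola. Learning with non-positive kernels. In *Proc. ICML*, 2004.

[17] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.*, 63:867–887, 2020.

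[18] M. Raginsky and B. Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.

[19] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 26(5):1651–1686, 1998.

[20] V. N. Vapnik and A. Ya. Chervonenkis. *Theory of Pattern Recognition*. Nauka, Moscow, 1974.

[21] Y. Yang, F. Liang, N. Jojic, S. Yan, J. Feng, and T. S. Huang. Discriminative similarity for clustering and semi-supervised learning. arXiv:1709.01231, 2017.
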